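# Rotations Alone Make Adaptive Histogram Transform Ensembles Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive histogram transform ensemble of Hang, Lin, Liu and Wen rotates the sample at random, partitions it by repeated median cuts, and averages the fits. Its cuts are not randomized, so the known explanations of why ensembles converge faster than single estimators do not apply to it. We prove that the rotations by themselves supply up to a full extra order of smoothness.

Suppose that each coordinate is cut equally often and that each cell predicts its mean response. If $d\ge5$, $\alpha<1$ and the design density is $\alpha$-Hölder, the ensemble attains the minimax rate $n^{-2(1+\alpha)/(2(1+\alpha)+d)}$ on $C^{1,\alpha}$ in the interior of the support. A smoother density allows $\alpha=1$. A single member cannot beat $n^{-2/(2+d)}$. More generally, members that fit polynomials of degree $k-1$ form a minimax ensemble on $C^{k,\alpha}$ when $d\ge k+4$, and we determine the order of the number of members needed. For uniform designs and cell means, the minimax rate holds whenever $\alpha<(d-1)/2$, and we show that this threshold is sharp in the plane. The proof rests on a Fourier inequality for averages over rotations that needs no regularity of the partition as a function of the rotation.

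## 1 Introduction

An average of piecewise constant estimators can converge faster than any of its members. The classical example is the averaged shifted histogram (Scott, 1985). For regression forests, the effect was found by Arlot and Genuer (2014). It gives minimax rates on $C^{1,\alpha}$ for Mondrian forests (Mourtada et al., 2020; Cattaneo et al., 2023) and for other stationary tessellations (O'Reilly and Tran, 2024). In all these models the positions of the cuts are random and independent of the data. A test point then lies, on average, at the centre of its cell, and the first-order bias cancels.

Hang et al. (2019) studied this effect for regular grids that are randomly rotated, stretched and translated. For a uniform design they obtained an interior rate of about $n^{-2(1+\alpha)/(4(1+\alpha)+d)}$ on $C^{1,\alpha}$, and they asked how to explain the benefit of ensembles in the spaces $C^{k,\alpha}$. Their cancellation comes entirely from the random translation. On real data, however, they use a different partition (their Algorithms 2 and 3). It drops the translation and the stretching, and cuts each cell at the empirical median of the rotated coordinate with the largest variance. They prove nothing about this partition.

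The theory of median forests does not fill the gap. With randomly selected coordinates, the known rates are slower than the Lipschitz minimax rate $n^{-2/(2+d)}$ (Duroux and Scornet, 2018; Klusowski, 2021). Zhang et al. (2024) reach that rate by balancing the coordinates, and they reach the minimax rate on $C^{k,\alpha}$ by fitting polynomials of degree $k$. Their approximation bounds hold tree by tree, so averaging contributes nothing to the exponent. To our knowledge, no median forest of cell means in dimension $d\ge2$ was known to beat $n^{-2/(2+d)}$ on $C^{1,\alpha}$.

This paper makes three contributions.

*(i)* In sufficiently high dimension, averaging over rotations makes median histograms of degree $k-1$ minimax on $C^{k,\alpha}$. For $k=1$ this matches the Mondrian rate, with a data-dependent partition and without sample splitting, random cut positions or debiasing.

*(ii)* Three lower bounds show where the gain comes from. It needs polynomially many members. Subsampling does not replace the rotations. In the plane, rotations can supply as little as half a derivative.

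*(iii)* We identify a mechanism that does not use stationarity. The error of one member oscillates mainly along its own axes, so the errors in two independent frames are nearly orthogonal.

Section 2 describes the estimator, and Section 3 states and discusses the results. Section 4 contains the error analysis. The proofs are in Section 5, and Section 6 concludes.

## 2 Methodology

### 2.1 Preliminaries

Let $d\ge2$ and let $\mathcal X\subset\mathbb R^d$ be a compact convex set with non-empty interior. We observe i.i.d. pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ in $\mathcal X\times\mathbb R$, with regression function $f(x)=\mathbb E(Y\mid X=x)$. We write $\mathrm P_X$ for the law of $X$ and $\mathrm P_n$ for the empirical law of $X_1,\dots,X_n$.

A function belongs to $C^{k,\alpha}$ if its derivatives of orders $0,\dots,k$ are bounded and those of order $k$ are $\alpha$-Hölder. Lebesgue measure is $|\cdot|$, and $\widehat F(\xi)=\int F(x)e^{-\mathrm i\xi\cdot x}dx$.

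Local averages have a boundary bias, so we use an interior loss, as do Hang et al. (2019) and Mourtada et al. (2020). Fix a compact set $K\subset\operatorname{int}\mathcal X$ with non-empty interior, and put

$$
\|g\|_K^2:=\int_Kg^2\,d\mathrm P_X,\qquad \mathcal R(\hat f):=\mathbb E\bigl(\|\hat f-f\|_K^2\mid X_1,\dots,X_n\bigr).
$$

The expectation is over the responses and the randomization of the algorithm. The minimax rate for this loss on a ball of $C^{k,\alpha}$ is $n^{-2s/(2s+d)}$, where $s:=k+\alpha$ (Stone, 1982).

### 2.2 Adaptive Histogram Transform

For $R\in SO(d)$ put $y=Rx$. An *$R$-box* is a product of intervals in the coordinates $y$. Fix an integer $L$ and put $h:=2^{-L}$.

We grow a binary tree of $R$-boxes from the root $\mathbb R^d$. For a node $Q$, let $a_i(Q)$ be the number of cuts in coordinate $i$ on the path to $Q$. Coordinate $i$ is *available* if $a_i(Q)<L$. We select a coordinate by one of two rules, breaking ties by the smallest index.

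- **Rule (V).** Take the available coordinate with the largest empirical variance in $Q$.
- **Rule (C).** Take the coordinate with the smallest $a_i(Q)$. This is the cyclic rule of the median tree (Devroye et al., 1996, Chapter 20).

If $Q$ contains $m$ sample points, we cut it halfway between the order statistics of ranks $\lfloor m/2\rfloor$ and $\lfloor m/2\rfloor+1$ in the selected coordinate. We stop when no coordinate is available.

All leaves have depth $dL$. For almost every $R$ the sample has no tied coordinates, and a node of depth $j$ contains $\lfloor n2^{-j}\rfloor$ or $\lceil n2^{-j}\rceil$ points.

Rule (V) is the adaptive splitting of Hang et al. with one change: we stop after $L$ cuts per coordinate, whereas they stop at a given cell count. By Proposition 6, on $K$ this affects only a bounded number of final levels.

### 2.3 Main Algorithm

Fix an integer $k$ with $1\le k<d$.

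> **Algorithm 1.** Draw $R_1,\dots,R_T$ independently from the Haar distribution on $SO(d)$. For each $t$, grow the tree of Section 2.2 on the whole sample. On each leaf, let $\hat f_{R_t}$ be the least squares polynomial of total degree at most $k-1$. Return
> $$\hat f_T:=\frac1T\sum_{t=1}^T\hat f_{R_t}.$$

If a least squares solution is not unique, we take the one with the smallest coefficient norm. For $k=1$, each member predicts the mean response of its leaf.

## 3 Theoretical Results and Statements

### 3.1 Fundamental Assumptions

**Assumption 1.** We have $f\in C^{k,\alpha}(\mathcal X)$ with $\alpha\in(0,1]$, and $\operatorname{Var}(Y\mid X)\le\sigma^2$.

**Assumption 2.** The law $\mathrm P_X$ has a density $p$ bounded away from $0$ and $\infty$ on $\mathcal X$. Its smoothness is $\beta\in(0,2]\cup\{\infty\}$, in the following sense:

- for $\beta\le1$, $p\in C^{0,\beta}$;
- for $1<\beta\le2$, $p\in C^{1,\beta-1}$;
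- for $\beta=\infty$, $p$ is constant.

When $\beta=\infty$, we read $1/\beta$ and all terms of the form $H^\beta$ as zero.

Throughout, $n\ge n_0$ and the depth is *admissible*, meaning that

$$
L\ge L_0\qquad\text{and}\qquad nh^d\ge\log^2n .
$$

The constants $n_0$, $L_0$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\mathcal X$, $K$, the exponents and the bounds in the assumptions. In Theorem 3 they may also depend on $f$. They never depend on $n$, $L$, $T$, $R$ or the sample.

Our results use an event $\Omega_n$, defined in Section 4.1. It depends only on $X_1,\dots,X_n$ and has probability at least $1-1/n$.

### 3.2 Upper Bound of Convergence Rates for the Ensemble

**Theorem 1.** *Let Assumptions 1 and 2 hold, and use either rule. Let $\mu$ satisfy*

$$
0<\mu\le\min(\alpha,\beta),\qquad 2\mu\,(1+1/\beta)<d-k. \tag{1}
$$

*Put $\Lambda:=L$ if $\mu=\beta=1$, and $\Lambda:=1$ otherwise. Then on $\Omega_n$, for every $T\ge1$,*

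$$
\mathcal R(\hat f_T)\lesssim \Lambda^2h^{2(k+\mu)}+\frac{h^{2k}}T+\frac1{nh^d}. \tag{2}
$$

Some $\mu>0$ satisfies (1) in every dimension $d>k$. The choice $\mu=\alpha$ gives our main conclusion.

**Corollary 2.** *Suppose in addition that $\beta\ge\alpha$, that $(\alpha,\beta)\ne(1,1)$, and that*

$$
d>k+2\alpha(1+1/\beta).
$$

*Choose $h\asymp n^{-1/(2s+d)}$ and $T\gtrsim n^{2\alpha/(2s+d)}$. Then on $\Omega_n$,*

$$
\mathcal R(\hat f_T)\lesssim n^{-\frac{2s}{2s+d}}.
$$

*If $\alpha=\beta=1$, the bound holds with an additional factor $\log^2n$.*

For $k=1$ these bounds also hold for the unconditional risk, because $\mathcal R(\hat f_T)\le4\|f\|_\infty^2+\sigma^2$ off $\Omega_n$. For $k\ge2$ they do so after clipping $\hat f_T$ at a bound for $\|f\|_\infty$.

For cell means, the condition on the dimension reads as follows.

| Design density | Minimax on $C^{1,\alpha}$ if | In particular |
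|---|---|---|
| $C^{0,\alpha}$, $\alpha<1$ | $d>3+2\alpha$ | all $\alpha<1$ for $d\ge5$ |
| $C^{1,1}$ | $d>1+3\alpha$ | all $\alpha<1$ for $d=4$; all $\alpha\le1$ for $d\ge5$ |
| uniform | $d>1+2\alpha$ | all $\alpha<1$ for $d=3$; all $\alpha\le1$ for $d\ge4$ |

### 3.3 Lower Bounds of Convergence Rates

In this subsection $\operatorname{Var}(Y\mid X)=\sigma^2>0$. We first show that the last two terms of (2) are sharp.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\nabla^kf$ be non-zero at some interior point of $K$. Then on $\Omega_n$, for every $T$,*

$$
\mathcal R(\hat f_T)\gtrsim\frac{h^{2k}}T+\frac1{nh^d}\gtrsim T^{-\frac d{2k+d}}\,n^{-\frac{2k}{2k+d}}.
$$

Thus a single member cannot beat $n^{-2k/(2k+d)}$, and a large ensemble is polynomially faster whenever $d>k$. Moreover, the condition $T\gtrsim n^{2\alpha/(2s+d)}$ of Corollary 2 is necessary.

The next result shows that the usual randomizations of a median forest do not replace the rotations, unless possibly the leaves are very small.

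**Theorem 4.** *Let $\mathrm P_X$ be uniform on $[0,1]^d$, let $k=1$, and let $f(x)=x_1$. Modify Algorithm 1 by setting $R_t=I$ and by growing and fitting each member on its own subsample of size $n'\le n$, drawn without replacement. Ties in Rule (C) may be broken at random. If $L\ge L_0$ and $n'h^d\ge\log^4n$, then for every $T$,*

$$
\mathbb E\,\mathcal R(\hat f_T)\gtrsim n^{-\frac2{2+d}}.
$$

Finally, a condition on the dimension cannot be avoided.

**Theorem 5.** *Let $\mathrm P_X$ be uniform on the unit disc in $\mathbb R^2$, and let $K$ be the concentric disc of radius $1/2$. Let $k=1$ and $f(x)=x_1$, and use Algorithm 1 with Rule (C). Then on $\Omega_n$, for every admissible $L$ and every $T$,*

$$
\mathcal R(\hat f_T)\gtrsim n^{-3/5}.
$$

In this setting Theorem 1 gives the minimax rate for $\alpha<1/2$. For $\alpha\ge1/2$ it gives $n^{-3/5+\xi}$ for every $\xi>0$. So the threshold $\alpha=(d-1)/2$ for uniform designs is sharp in the only dimension where it lies below $1$.

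### 3.4 Comments and Discussions

**Comparison with stationary partitions.** For $k=1$, the rate and the number of trees in Corollary 2 agree with those for Mondrian forests. The condition $\beta\ge\alpha$ is also the one used by Cattaneo et al. (2023). Their arguments rely on the explicit law of the cell that contains a test point. No such law is available here. Under Rule (V), the cuts are even discontinuous functions of $R$.

**Earlier work on rotations.** Rotation ensembles were proposed by Rodríguez et al. (2006) and by Blaser and Fryzlewicz (2016), with empirical support. Vempala (2012) used a random rotation to control cell diameters in a variant of the $k$-d tree. Heo and Jeong (2026) use rotations in Bayesian additive trees, whose leaf values are fitted jointly. Bettinger et al. (2026) stress the role of shape regularity in reaching the Lipschitz rate. We need shape regularity too, but the gain beyond that rate comes from cancellation between members.

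**Origin of the tools.** Lemma 8 is related to the gain of $(d-1)/2$ derivatives by the Radon transform (Natterer, 1986). It is also related to the spherical average decay of Fourier transforms of polyhedra (Brandolini et al., 1997). The additional feature here is that the function being averaged may depend arbitrarily on the rotation. The summation by parts in Lemma 9 is the device behind the Kusmin–Landau inequality (Graham and Kolesnik, 1991). The Bessel series in Theorem 5 is of the kind found in the circle problem (Hardy, 1915).

## 4 Error Analysis

Let $b_R(x):=\mathbb E(\hat f_R(x)\mid R,X_1,\dots,X_n)-f(x)$ be the bias of one member. Write $\mathbb E_R$ for the Haar average with the sample held fixed. The rotations are i.i.d., so

$$
\mathcal R(\hat f_T)=\mathcal V+\frac1T\,\mathbb E_R\|b_R\|_K^2+\Bigl(1-\frac1T\Bigr)\|\mathbb E_Rb_R\|_K^2. \tag{3}
$$

Here the sample error $\mathcal V$ is the variance of $\hat f_T(x)$ given the covariates and the rotations, integrated over $K$ and averaged over the rotations. The main task is to bound the last term of (3).

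### 4.1 Geometry of the Adaptive Partition

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) in the following form. For a class of sets of finite VC dimension, with probability at least $1-1/n$, every set $A$ in the class satisfies

$$
|\mathrm P_n(A)-\mathrm P_X(A)|\le C\Bigl(\sqrt{\mathrm P_n(A)\tfrac{\log n}n}+\tfrac{\log n}n\Bigr). \tag{4}
$$

The constant $C$ depends only on the VC dimension. Boxes of all orientations form such a class, since they are intersections of at most $2d$ half-spaces. Let $\Omega_n$ be the event that (4) holds for all these boxes and that the sample points are distinct. The rest of this section takes place on $\Omega_n$.

For $0\le j\le dL$ define

$$
H_j:=2^{-j/d},\qquad \epsilon:=\sqrt{\frac{\log n}{nh^d}},\qquad \delta_j:=H_j^\beta+\frac{\epsilon h}{H_j}.
$$

For a node $Q\subset\mathcal X$, let $x_Q$ be its centre and $\ell_i=\ell_i(Q)$ its side lengths. Put $g_Q:=R\nabla\log p(x_Q)$ if $1<\beta\le2$, and $g_Q:=0$ otherwise.

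**Proposition 6.** *There is a constant $j_0$ with the following property. Call a node* inner *if it has depth $j_0$ and meets $K$, or if it descends from such a node. For almost every $R$, each inner node $Q$ of depth $j$ satisfies:*

1. *$Q\subset\mathcal X$, and for all $i$ we have $\ell_i\asymp2^{-a_i(Q)}\asymp H_j$ and $|g_Q|\ell_i\le1$.*
2. *If $Q$ is cut in coordinate $i$, the cut lies at $(Rx_Q)_i+\frac18g_{Q,i}\ell_i^2+O(\delta_jH_j)$.*
3. *Every $R$-box $A\subset Q$ satisfies $\mathrm P_n(A\mid Q)=|A|/|Q|+O(H_j^{\min(\beta,1)}+\epsilon)$.*

### 4.2 Bounding the Sample Error and Expanding the Bias

Let $q_r$ be the monic Legendre polynomial of degree $r$ on $[0,1]$. On an inner leaf, let $u_i\in[0,1]$ be the increasing affine rescaling of $y_i$. For a multi-index $\nu$ with $|\nu|=k$, define

$$
U_R^\nu(x):=\prod_{i=1}^d(\ell_i/h)^{\nu_i}q_{\nu_i}(u_i)
$$

on each inner leaf, and $U_R^\nu:=0$ elsewhere. For $k=1$ these are sawtooth functions. Let $D_R^\nu$ denote differentiation in the coordinates $y$.

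**Lemma 7.** *For $x$ in an inner leaf $Q$, we have $\hat f_R(x)=\sum_{X_m\in Q}W_m(x)Y_m$. The weights do not depend on the responses, sum to one, and satisfy $|W_m(x)|\lesssim(nh^d)^{-1}$. Moreover,*

$$
b_R(x)=-h^k\sum_{|\nu|=k}\frac{D_R^\nu f(x)}{\nu!}\,U_R^\nu(x)+O\bigl(h^k(h^{\min(\alpha,\beta)}+\epsilon)\bigr). \tag{5}
$$

*In particular, $\mathcal V\lesssim(nh^d)^{-1}$, and $|b_R|\lesssim h^k$ on $K$.*

### 4.3 Bounding the Approximation Error for the Ensemble

For $\gamma>0$, $0<H\le1$ and a function $w$ of one variable, define the negative Sobolev norm at scale $H$ by

$$
N_H(w)^2:=\frac1H\int|\widehat w(t)|^2(1+H|t|)^{-2\gamma}\,dt .
$$

The next lemma says that averaging over rotations gains $\gamma$ derivatives.

**Lemma 8.** *Fix $S\subsetneq\{1,\dots,d\}$, $i\in S$ and $0<\gamma<(d-|S|)/2$. For almost every $R$, let $\mathcal Q_R$ be a family of disjoint $R$-boxes in $\mathcal X$ with all sides $\asymp H$. For $Q\in\mathcal Q_R$ let*

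$$
F_{R,Q}(x)=w(y_i)\prod_{l\in S\setminus\{i\}}\phi_l(y_l)\prod_{l\notin S}\mathbf 1_{J_l}(y_l).
$$

*Assume that each $J_l$ is an interval, that each factor is $O(1)$ and vanishes outside the corresponding side of $Q$, and that $N_H(w)\le A$. The boxes and the factors may depend on $R$ in any measurable way. Then*

$$
\Bigl\|\mathbb E_R\sum_{Q\in\mathcal Q_R}F_{R,Q}\Bigr\|_{L_2(\mathbb R^d)}\lesssim A .
$$

A median partition is not a product grid, so we approach it through a sequence of partitions that are product grids on smaller and smaller nodes. This requires a comparison of nearby grids in one variable.

Let $I=[a,a+\ell]$, let $M\ge1$ be an integer, and let $|g|\ell\le1$. The *reference grid* $\mathcal G(I,M,g)$ has the points

$$
t_m=a+\ell\Bigl(\frac mM+\frac{g\ell}2\cdot\frac mM\Bigl(1-\frac mM\Bigr)\Bigr),\qquad 0\le m\le M.
$$

Its widths are

$$
\lambda_m=t_{m+1}-t_m=\frac\ell M\Bigl(1+g\ell\Bigl(\frac12-\frac{m+1/2}M\Bigr)\Bigr). \tag{6}
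$$

For any grid $\mathcal G$ on $I$, put

$$
\psi^r_{\mathcal G}(z):=(\lambda_m/h)^r\,q_r\bigl((z-t_m)/\lambda_m\bigr)\qquad\text{for }z\in[t_m,t_{m+1}),
$$

and $\psi_{\mathcal G}^r:=0$ outside $I$. Note that $\psi^0_{\mathcal G}=\mathbf 1_I$ almost everywhere.

**Lemma 9.** *Let $r\ge1$, $h\le H\le1$ and $0<\delta\lesssim1$. Let $\mathcal G=\mathcal G(I,M,g)$, where $|I|\asymp H$, $M\asymp H/h$ and $|g|\lesssim1$. Let $\mathcal G'$ be another grid on $I$, with $M$ widths $\lambda_m'\asymp h$. Suppose that $\lambda'_m-\lambda_m$ is $O(\delta h)$, and that it is affine in $m$ on each of at most two consecutive blocks of indices. Put $\theta:=\min(\gamma,1)$ and $\kappa:=\min(1,\delta H/h)$. Then*

$$
N_H(\psi_{\mathcal G}^r)\lesssim(h/H)^\theta \tag{7}
$$

*and*

$$
N_H(\psi_{\mathcal G'}^r-\psi_{\mathcal G}^r)\lesssim(h/H)^\gamma\kappa^{(1+\theta)/2}+(h/H)^\theta\delta+h^\theta\sqrt\delta . \tag{8}
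$$

Summing these estimates over the levels of the tree gives the cancellation that we need.

**Proposition 10.** *Let $\mu$ satisfy (1), let $|\nu|=k$, and let $c(R)$ be measurable with $|c(R)|\lesssim1$. Then*

$$
\bigl\|\mathbb E_R[c(R)U_R^\nu]\bigr\|_{L_2(\mathbb R^d)}\lesssim\Lambda h^\mu+\epsilon^{(1+\mu)/2}.
$$

## 5 Proofs

### 5.1 Proofs Related to Sections 4.1 and 4.2

**Proof of Proposition 6.** Put $\epsilon_j:=(2^j\log n/n)^{1/2}=\epsilon(h/H_j)^{d/2}$. Since $d\ge2$, we have $\epsilon_j\le\epsilon h/H_j$. Also $\sum_{j\le dL}\epsilon_j\lesssim\epsilon\le(\log n)^{-1/2}$, which is small for $n\ge n_0$.

A node $Q$ of depth $j$ has $\mathrm P_n(Q)\asymp2^{-j}$. So (4) gives, for every $R$-box $A\subset Q$,

$$
\mathrm P_X(Q)\asymp2^{-j},\qquad|\mathrm P_n(A\mid Q)-\mathrm P_X(A\mid Q)|\lesssim\epsilon_j. \tag{9}
$$

*Step 1: the nodes shrink.* Let $D=Q\cap\mathcal X$, and let $w_i$ be the length of its projection on the $i$-th axis. The convex set $D$ contains a double cone over any section perpendicular to this axis, so the section has volume at most $d|D|/w_i$. Hence a slab of width $\tau w_i$ has conditional probability $O(\tau)$.

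By (9), both children of $Q$ have conditional probability at least $1/4$. A cut in coordinate $i$ therefore lies at distance at least $\tau_0w_i$ from both ends of the projection, for a constant $\tau_0>0$. It multiplies $w_i$ by at most $1-\tau_0$ and increases no other width.

The part of $D$ over either outer third of the projection contains, up to a null set, a homothetic copy of $D$ with ratio $1/3$. By (9), both parts have empirical conditional mass bounded below. So the empirical variance of $y_i$ in $Q$ is $\asymp w_i^2$.

During the first $L$ cuts, all coordinates are available. Let $j\le L$. Under Rule (C), every coordinate is selected at least $\lfloor j/d\rfloor$ times among the first $j$ cuts of a path. Under Rule (V), some coordinate is selected at least $j/d$ times, and at its last selection its width is $\gtrsim\max_lw_l$. In both cases

$$
\operatorname{diam}D\lesssim(1-\tau_0)^{j/d}.
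$$

For $j>L$, apply this to the ancestor of depth $L\ge j/d$. We obtain a constant $\rho<1$ such that $\operatorname{diam}D\lesssim\rho^j$ at all depths.

Choose an even $j_0$ for which this bound is less than $\operatorname{dist}(K,\partial\mathcal X)$. If $1<\beta\le2$, we also require it to be less than $1/\sup|\nabla\log p|$. Take $L_0\ge j_0$.

If a node $Q$ of depth $j_0$ meets $K$, then it misses $\partial\mathcal X$. Being connected, it lies in $\mathcal X$. Its sides are bounded above, and its volume is bounded below by (9). So its sides are $\asymp1$.

*Step 2: the sides are comparable.* On an inner node of depth $j$, the conditional density is $|Q|^{-1}(1+O(\rho^{j\min(\beta,1)}))$. By (9), the cut multiplies the selected side by

$$
\tfrac12+O\bigl(\rho^{j\min(\beta,1)}+\epsilon_j\bigr).
$$

This factor lies in $[\tau_0,1-\tau_0]$, and the errors are summable. Hence $\ell_i\asymp2^{-a_i(Q)}$.

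Under Rule (C), the counts $a_i$ differ by at most one. Suppose that Rule (V) selects $i$ at an inner node. For every available $l$ we have $\ell_i\gtrsim\ell_l$, so $a_i\le a_l+C$. For every unavailable $l$ we have $a_i<L=a_l$. A count therefore increases only when it is within $C$ of the smallest count, and the differences between the counts stay bounded.

Since $\sum_ia_i=j$, assertion 1 follows. Assertion 3 follows from assertion 1, (9) and the smoothness of $p$.

*Step 3: the position of a cut.* By Assumption 2, for an inner node $Q$ of depth $j$ and a child $Q'$,

$$
H_j|g_{Q'}-g_Q|+|g_Q|^2H_j^2\lesssim\delta_j. \tag{10}
$$

The conditional density on $Q$ is $|Q|^{-1}\bigl(1+g_Q\cdot(y-Rx_Q)+O(H_j^\beta)\bigr)$. So the conditional distribution function of $y_i$ at $(Rx_Q)_i+z\ell_i$ equals

$$
\tfrac12+z+\tfrac12g_{Q,i}\ell_i\bigl(z^2-\tfrac14\bigr)+O(H_j^\beta),\qquad|z|\le\tfrac12 .
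$$

At the cut, this value is $\frac12+O(\epsilon_j)$ by (9). It follows first that $|z|\lesssim|g_Q|H_j+\delta_j$. Substituting this back and using (10) gives $z=\frac18g_{Q,i}\ell_i+O(\delta_j)$, which is assertion 2. ∎

**Proof of Lemma 7.** Rescale $Q$ to $[0,1]^d$ and let $\pi$ be the empirical law of its sample points. Put $\eta:=h^{\min(\beta,1)}+\epsilon$. For every multi-index $\nu$,

$$
\int u^\nu\,d\pi=\int_{[0,1]^d}\pi\{u:u_i^{\nu_i}>z_i\text{ for all }i\}\,dz .
$$

The sets on the right are boxes. By Proposition 6(3), the moments of $\pi$ are within $O(\eta)$ of those of Lebesgue measure.

For $L\ge L_0$ and $n\ge n_0$, the Gram matrix of the monomials of degree less than $k$ therefore has a bounded inverse. The leaf contains $\asymp nh^d$ points and the fit reproduces constants, which proves the claims about the weights.

The same moment bound shows that the empirical projection of $u^\nu$, $|\nu|=k$, is uniformly within $O(\eta)$ of its Lebesgue projection. The latter is $u^\nu-\prod_iq_{\nu_i}(u_i)$. Indeed, this difference has degree less than $k$, and the product is orthogonal to all polynomials of degree less than $k$.

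Taylor's formula at $x$ shows that on $Q$, up to a polynomial of degree less than $k$, the function $f$ equals

$$
\sum_{|\nu|=k}\frac{D_R^\nu f(x)}{\nu!}\,\ell^\nu u^\nu+O(h^{k+\alpha}).
$$

The fit reproduces the polynomial, and $\sum_m|W_m|\lesssim1$. This gives (5).

Each member has conditional variance at most $\sigma^2\sum_mW_m^2\lesssim(nh^d)^{-1}$. By convexity, so does their average. ∎

### 5.2 Proofs Related to Section 4.3

**Proof of Lemma 8.** Suppose first that each $\mathcal Q_R$ has at most one box, and write $F_R$ for its function. We claim that

$$
\|\mathbb E_RF_R\|_2^2\lesssim A^2H^d. \tag{11}
$$

By rescaling, we may take $H=1$. Put $d':=d-|S|$, choose $\tau\in(2\gamma,d')$, and define

$$
\omega(\zeta):=\prod_{l\notin S}(1+|\zeta_l|)^{-1}.
$$

For fixed $\xi$, the vector $R\xi$ has the law of $|\xi|\Theta$, where $\Theta$ is uniform on the unit sphere. The expectation of $\prod_{l\notin S}|\Theta_l|^{-\tau/d'}$ is finite. To see this, note that it is finite for a standard Gaussian vector, whose length and direction are independent. Since $\omega(\zeta)\le\min\{1,\prod_{l\notin S}|\zeta_l|^{-\tau/d'}\}$, we obtain

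$$
\mathbb E_R\,\omega(R\xi)\lesssim(1+|\xi|)^{-\tau}. \tag{12}
$$

The indicator of an interval of length $O(1)$ has Fourier transform $O((1+|t|)^{-1})$. With $\zeta=R\xi$, it follows that

$$
|\widehat F_R(\xi)|\lesssim|\widehat w(\zeta_i)|\prod_{l\in S\setminus\{i\}}|\widehat\phi_l(\zeta_l)|\cdot\omega(\zeta).
$$

By the Cauchy–Schwarz inequality and (12),

$$
|\mathbb E_R\widehat F_R(\xi)|^2\lesssim(1+|\xi|)^{-\tau}\;\mathbb E_R\frac{|\widehat F_R(\xi)|^2}{\omega(R\xi)} .
$$

Integrate in $\xi$, exchange the integrals, and substitute $\zeta=R\xi$ for each fixed $R$. Plancherel's theorem gives

$$
\|\mathbb E_RF_R\|_2^2\lesssim\mathbb E_R\int|\widehat w(\zeta_i)|^2\prod_{l\in S\setminus\{i\}}|\widehat\phi_l(\zeta_l)|^2\;\omega(\zeta)(1+|\zeta|)^{-\tau}\,d\zeta .
$$

Now use

$$
(1+|\zeta|)^{-\tau}\le(1+|\zeta_i|)^{-2\gamma}\prod_{l\notin S}(1+|\zeta_l|)^{-(\tau-2\gamma)/d'}.
$$

The resulting integral factorizes. The factor in $\zeta_i$ is at most $A^2$. The factors with $l\in S\setminus\{i\}$ are bounded by Plancherel's theorem. Those with $l\notin S$ converge because $\tau>2\gamma$. This proves (11).

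In the general case, tile $\mathbb R^d$ by cubes of side $H$, independently of $R$. For each $R$, a cube contains the centres of $O(1)$ boxes of $\mathcal Q_R$. By (11) and the triangle inequality, the averaged contribution of these boxes has squared norm $O(A^2H^d)$. It is supported within distance $O(H)$ of the cube. These supports have bounded overlap, and $O(H^{-d})$ cubes contribute. The lemma follows. ∎

**Proof of Lemma 9.** Write $\psi=\psi_{\mathcal G}^r$, $\tilde\psi=\psi_{\mathcal G'}^r$ and $w=\tilde\psi-\psi$. The two grids have the same endpoints, and their points satisfy

$$
|t_m'-t_m|\lesssim M\delta h\lesssim\delta H.
$$

Choose a constant $c>0$ such that all widths are at most $\pi h/c$. We split the integral defining $N_H^2$ at $|t|=c/h$.

*High frequencies.* Let $\Phi$ and $\tilde\Phi$ be the primitives of $\psi$ and $\tilde\psi$ that vanish to the left of $I$. Since $q_r$ has mean zero, each primitive vanishes at the points of its grid and outside $I$. Both are $O(h)$ and have bounded Lipschitz constants.

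Let $\chi$ be the piecewise affine map with $\chi(t_m)=t_m'$. Then $|\chi(z)-z|\lesssim\delta H$, and on the $m$-th interval of $\mathcal G$,

$$
\tilde\psi\circ\chi=(\lambda_m'/\lambda_m)^r\,\psi,\qquad\tilde\Phi\circ\chi=(\lambda'_m/\lambda_m)^{r+1}\,\Phi .
$$

It follows that $|\tilde\Phi-\Phi|\lesssim h\kappa$. It also follows that $|w|\lesssim\kappa$ at points that lie in intervals of the same index in both grids. The remaining points have measure $O(\min(H,M\delta H))=O(H\kappa)$, and $|w|\lesssim1$ there. Hence

$$
\|w\|_2^2\lesssim H\kappa,\qquad\|\tilde\Phi-\Phi\|_2^2\lesssim Hh^2\kappa^2 .
$$

By Hölder's inequality and Plancherel's theorem,

$$
\int|\widehat w(t)|^2|t|^{-2\theta}dt\lesssim\|w\|_2^{2(1-\theta)}\|\tilde\Phi-\Phi\|_2^{2\theta}\lesssim Hh^{2\theta}\kappa^{1+\theta}.
$$

For $|t|>c/h$ we have $(1+H|t|)^{-2\gamma}\lesssim(h/H)^{2\gamma}(h|t|)^{-2\theta}$. So the high frequencies contribute $O((h/H)^{2\gamma}\kappa^{1+\theta})$ to $N_H(w)^2$. The same argument applies to $\psi$, with $\kappa$ replaced by $1$.

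*Low frequencies.* Let $|t|\le c/h$. Since $q_r$ has mean zero, the function

$$
\Gamma(z):=\frac{\int_0^1q_r(u)e^{-\mathrm izu}\,du}{1-e^{-\mathrm iz}}
$$

is smooth on $[-\pi,\pi]$. Put $B(z):=z^{r+1}\Gamma(zht)$. This function and its first two derivatives are bounded on $[0,\pi/c]$, uniformly in $t$.

Let $B_m:=B(\lambda_m/h)$. Integrating over each interval and then summing by parts, we get

$$
\begin{aligned}
\frac{\widehat\psi(t)}h&=\sum_{m=0}^{M-1}B_m\bigl(e^{-\mathrm itt_m}-e^{-\mathrm itt_{m+1}}\bigr)\\
&=B_0e^{-\mathrm itt_0}-B_{M-1}e^{-\mathrm itt_M}+\sum_{m=1}^{M-1}(B_m-B_{m-1})e^{-\mathrm itt_m}.
\end{aligned} \tag{13}
$$

By (6), the sequence $(B_m)$ has total variation $O(H)$. In particular, $|\widehat\psi(t)|\lesssim h$.

The same identity holds for $\tilde\psi$, with $\tilde B_m:=B(\lambda'_m/h)$ and $t'_m$. We have

$$
\tilde B_m-B_m=\frac{\lambda_m'-\lambda_m}h\int_0^1B'\Bigl(\frac{\lambda_m+u(\lambda'_m-\lambda_m)}h\Bigr)du .
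$$

The first factor has supremum and total variation $O(\delta)$. The second has supremum and total variation $O(1)$. So the product has supremum and total variation $O(\delta)$. Subtracting the two versions of (13) yields

$$
|\widehat w(t)|\lesssim h\bigl(\delta+H\min(1,\delta H|t|)\bigr).
$$

Substitute $u=Ht$. On $|u|\le cH/h$ we have $(1+|u|)^{-2\gamma}\lesssim(H/h)^{2-2\theta}(1+|u|)^{-2}$. Moreover,

$$
\int\min(1,\delta|u|)^2(1+|u|)^{-2}du\le4\delta.
$$

So the low frequencies contribute to $N_H(w)^2$ at most a constant times

$$
(h/H)^{2\theta}(\delta^2+H^2\delta)\le(h/H)^{2\theta}\delta^2+h^{2\theta}\delta .
$$

Likewise, they contribute $O((h/H)^{2\theta})$ to $N_H(\psi)^2$. Adding the two frequency ranges proves (7) and (8). ∎

**Proof of Proposition 10.** By (1), we can choose

$$
\mu(1+1/\beta)<\gamma<(d-k)/2,\qquad\gamma\notin\{\beta,1+\beta\}.
$$

Then $\theta=\min(\gamma,1)\ge\mu$. Let $S:=\{i:\nu_i>0\}$. Since $|S|\le k$, Lemma 8 applies with this $\gamma$.

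*Step 1: telescoping.* For an inner node $Q$ with sides $I_1,\dots,I_d$, put

$$
\mathcal G_{Q,i}:=\mathcal G\bigl(I_i,\,2^{L-a_i(Q)},\,g_{Q,i}\bigr),\qquad\Psi_Q(x):=\prod_{i=1}^d\psi^{\nu_i}_{\mathcal G_{Q,i}}(y_i).
$$

By Proposition 6(1), all these grids have widths $\asymp h$. At a leaf each grid has a single interval, so $\Psi_Q=U_R^\nu\mathbf 1_Q$. Writing $Q^\pm$ for the children of $Q$, we get, almost everywhere,

$$
U_R^\nu=\sum_{\operatorname{depth}Q=j_0}\Psi_Q+\sum_{j=j_0}^{dL-1}\ \sum_{\operatorname{depth}Q=j}\bigl(\Psi_{Q^-}+\Psi_{Q^+}-\Psi_Q\bigr). \tag{14}
$$

All sums run over inner nodes. Multiply by $c(R)$, which we absorb into the factor $w$ of Lemma 8, and average over $R$. By Lemma 8 and (7), the first sum contributes $O(h^\theta)$ in $L_2$.

*Step 2: one level.* Let $Q$ have depth $j$ and be cut in coordinate $i$. Write $\ell=\ell_i$, $g=g_{Q,i}$ and $M=2^{L-a_i(Q)}$. Let $\mathcal G'$ be the concatenation of $\mathcal G_{Q^-,i}$ and $\mathcal G_{Q^+,i}$.

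By Proposition 6(2), the $i$-th side of $Q^\pm$ has length $\frac\ell2\bigl(1\mp\frac14g\ell+O(\delta_j)\bigr)$. Put $u=(m+\frac12)/M$. By (6) and (10), up to $O(\delta_jh)$, the $m$-th width of $\mathcal G'$ is

$$
\frac\ell M\Bigl(1+\frac{g\ell}4\Bigr)\Bigl(1+g\ell\bigl(\tfrac14-u\bigr)\Bigr)\quad\text{if }u<\tfrac12,
\qquad
\frac\ell M\Bigl(1-\frac{g\ell}4\Bigr)\Bigl(1+g\ell\bigl(\tfrac34-u\bigr)\Bigr)\quad\text{if }u>\tfrac12 .
$$

Both expressions equal $\frac\ell M\bigl(1+g\ell(\frac12-u)\bigr)+O(\delta_jh)$. So the pair $(\mathcal G_{Q,i},\mathcal G')$ satisfies the hypotheses of Lemma 9 with $H=H_j$ and $\delta=\delta_j$. For $l\ne i$, the grids $\mathcal G_{Q,l}$ and $\mathcal G_{Q^\pm,l}$ differ only in the parameter $g$. They satisfy the same hypotheses by (6) and (10).

We pass from $\Psi_Q$ to $\Psi_{Q^-}+\Psi_{Q^+}$ one factor at a time. First replace the grid in coordinate $i$ by $\mathcal G'$. Then, on each child, replace the remaining grids in turn. This expresses the increment as a sum of products supported in $Q$, each with exactly one factor that is a difference. Each coordinate carries the difference in at most two products.

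If that coordinate is outside $S$, the difference vanishes. Otherwise the product has the form required in Lemma 8. By that lemma and (8), level $j$ of (14) contributes at most a constant times

$$
(h/H_j)^\gamma\kappa_j^{(1+\theta)/2}+(h/H_j)^\theta\delta_j+h^\theta\sqrt{\delta_j},
\qquad\text{where }\kappa_j\le\min\bigl(1,H_j^{1+\beta}/h\bigr)+\epsilon . \tag{15}
$$

*Step 3: summation.* Since $\sum_j\sqrt{\delta_j}\lesssim1$, the third terms of (15) sum to $O(h^\theta)$.

The second terms sum to at most a constant times

$$
\epsilon+h^\theta\sum_jH_j^{\beta-\theta}.
$$

If $\theta\ne\beta$, this is $O(\epsilon+h^{\min(\theta,\beta)})$. By the choice of $\gamma$, the case $\theta=\beta$ occurs only when both equal $1$, and then the bound is $O(\epsilon+Lh)$. In both cases it is $O(\epsilon+\Lambda h^\mu)$.

The first terms sum to at most a constant times

$$
\epsilon^{(1+\theta)/2}+\sum_j(h/H_j)^\gamma\min\bigl(1,H_j^{1+\beta}/h\bigr)^{(1+\theta)/2}.
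$$

The last sum is absent if $\beta=\infty$. Otherwise put $H_*:=h^{1/(1+\beta)}$. The terms with $H_j\ge H_*$ sum to at most a constant times

$$
(h/H_*)^\gamma=h^{\gamma\beta/(1+\beta)}\le h^\mu.
$$

The terms with $H_j<H_*$ are proportional to $H_j^{(1+\beta)(1+\theta)/2-\gamma}$.

- If $\gamma<1+\beta$, this exponent is positive. The sum is then dominated by the value at $H_*$, which is at most $h^\mu$.
- If $\gamma>1+\beta$, then $\theta=1$ and the exponent is negative. The sum is then dominated by the value at $h$, which is $h^\beta\le h^\mu$.

Since $\theta\ge\mu$ and $\epsilon\le1$, the total is $O(\Lambda h^\mu+\epsilon^{(1+\mu)/2})$. ∎

### 5.3 Proofs Related to Section 3.2

**Proof of Theorem 1 and Corollary 2.** By the chain rule,

$$
D_R^\nu f(x)=\sum_{|\nu'|=k}c_{\nu\nu'}(R)\,\partial^{\nu'}f(x),
$$

with bounded coefficients $c_{\nu\nu'}$. The functions $\partial^{\nu'}f$ are bounded and do not depend on $R$. Averaging (5) and applying Proposition 10 gives

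$$
\|\mathbb E_Rb_R\|_K^2\lesssim\Lambda^2h^{2(k+\mu)}+h^{2k}\epsilon^{1+\mu}.
$$

If $\epsilon\le h$, the last term is at most $h^{2(k+\mu)}$, because $\mu\le1$. If $\epsilon>h$, then $nh^{d+2}<\log n$, so $h\log n\le1$ for $n\ge n_0$. In that case

$$
h^{2k}\epsilon^{1+\mu}\le h^2\epsilon\le h\epsilon^2\le\frac1{nh^d}.
$$

Now (2) follows from (3) and Lemma 7. Corollary 2 is the case $\mu=\alpha$, and the depth chosen there is admissible for large $n$. ∎

### 5.4 Proofs Related to Section 3.3

**Proof of Theorem 3.** At $x\in K$, the weights of the ensemble sum to one. They are carried by sample points within distance $O(h)$ of $x$, and by (4) there are $O(nh^d)$ such points. The Cauchy–Schwarz inequality gives

$$
\mathcal V\gtrsim(nh^d)^{-1}. \tag{16}
$$

Choose a ball in $K$ on which $\|\nabla^kf\|$ is bounded below. On a leaf $Q$ inside this ball, up to a polynomial of degree less than $k$,

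$$
f=h^k\sum_{|\nu|=k}\frac{D_R^\nu f(x_Q)}{\nu!}\,U_R^\nu+O(h^{k+\alpha}).
$$

In $L_2(Q)$, the functions $U_R^\nu$ are orthogonal to one another and to all polynomials of degree less than $k$. Their squared norms are $\asymp|Q|$. Since $b_R+f$ is such a polynomial on $Q$, we get $\int_Qb_R^2\gtrsim h^{2k}|Q|$ for $L\ge L_0$.

Summing over these leaves gives $\|b_R\|_K^2\gtrsim h^{2k}$. The first inequality now follows from (3), and the second by minimizing over $h$. ∎

The two remaining proofs share a comparison with a fixed grid. Let the design be uniform, $k=1$ and $f(x)=x_1$. On a leaf $Q$, formula (5) reads

$$
b_R(x)=e_1\cdot(x_Q-x)+O(h^2+\epsilon h).
$$

Suppose that in some region the faces of the leaves lie within $\Delta$ of the corresponding faces of the grid $\prod_ih_i\mathbb Z$ in the coordinates $y$. Here $h_i\asymp h$ and $\epsilon h\le\Delta\le h$. Define

$$
V_i(y):=h_i\bigl(\tfrac12-\{y_i/h_i\}\bigr),\qquad v_R(x):=e_1\cdot R^\top V(Rx),
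$$

where braces denote the fractional part. The points within $\Delta$ of the grid hyperplanes have measure $O(\Delta/h)$, and $|b_R-v_R|\lesssim h$ there. Elsewhere $|b_R-v_R|\lesssim\Delta+h^2$. So over the region,

$$
\int|b_R-v_R|^2\lesssim h\Delta+h^4. \tag{17}
$$

**Proof of Theorem 4.** Each subsample is an i.i.d. sample of size $n'$. Call a member *good* if its subsample satisfies $\Omega_{n'}$. This has probability at least $1-1/n'$.

Every set $Q\cap[0,1]^d$ is a box. For a good member, Steps 2 and 3 of the proof of Proposition 6 therefore apply from the root, with

$$
\epsilon=\bigl(\log n'/(n'h^d)\bigr)^{1/2}\le(\log n)^{-3/2}.
$$

They do not depend on how ties are broken. Every cut lies within $O(\epsilon h)$ of the midpoint of the side being cut. Hence all faces lie within $\Delta=O(L\epsilon h)=o(h)$ of the grid $h\mathbb Z^d$.

The bias of any other member is bounded by $1$, and $1/n'=o(h^2)$. By (17), the bias $b$ of each member satisfies

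$$
\mathbb E\|b-v_I\|_K^2\le o(h^2)+O(h^4).
$$

By convexity, so does the bias of the ensemble. Since $\|v_I\|_K^2\gtrsim h^2$, the expected squared bias is $\gtrsim h^2$ for $L\ge L_0$ and $n\ge n_0$.

By Markov's inequality, with probability at least $1/2$, the event $\Omega_n$ holds and at least half of the members are good. The weights at $x\in K$ are non-negative, and at least half of their mass then lies on $O(nh^d)$ points. So $\mathbb E\mathcal V\gtrsim(nh^d)^{-1}$. Finally, $h^2+(nh^d)^{-1}\gtrsim n^{-2/(2+d)}$. ∎

**Proof of Theorem 5.** If $h\le n^{-1/5}$, the claim follows from (16). Let $h>n^{-1/5}$. By (3) and Jensen's inequality, it is enough to prove $\|\mathbb E_Rb_R\|_K^2\gtrsim h^3$.

*Step 1: the population tree.* Grow the tree with exact medians. In the coordinates $y$, this tree does not depend on $R$. Its first cuts are $y_1=0$ and $y_2=0$, and it is symmetric under both reflections.

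Step 1 of the proof of Proposition 6 also applies to exact medians. So the four nodes of depth $j_0$ at the origin lie inside the disc. Together they form a rectangle $[-r_1,r_1]\times[-r_2,r_2]$. All later cuts in these nodes are midpoints. Their leaves therefore form the grid $h_1\mathbb Z\times h_2\mathbb Z$, where $h_i=r_i2^{j_0/2}h$.

*Step 2: the empirical tree.* In the plane, $\epsilon h=(\log n/n)^{1/2}$. We show by induction that, up to depth $j_0$, the empirical cuts lie within $O(\epsilon h)$ of the population cuts.

If this holds for the faces of a node, then its symmetric difference with the population node has probability $O(\epsilon h)$. By (9), the conditional distribution function in the population node equals $\frac12+O(\epsilon h)$ at the empirical cut. This function has a positive continuous derivative near its median, and only finitely many population nodes are involved. The induction step follows.

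Beyond depth $j_0$, each cut lies within $O(\epsilon h)$ of a midpoint, by Proposition 6(2). Put $r_0:=\frac12\min(r_1,r_2)$. Then (17) holds on the annulus $r_0/2\le|x|\le r_0$, uniformly in $R$, with

$$
\Delta\lesssim L(\log n/n)^{1/2}=o(h^2).
$$

Hence on this annulus,

$$
\int|\mathbb E_Rb_R-\mathbb E_Rv_R|^2\le o(h^3)+O(h^4). \tag{18}
$$

*Step 3: the averaged sawtooth.* We use

$$
\tfrac12-\{z\}=\sum_{m\ge1}\frac{\sin2\pi mz}{\pi m},\qquad\frac1{2\pi}\int_0^{2\pi}\sin(z\cos\vartheta)\cos\vartheta\,d\vartheta=J_1(z).
$$

The series converges boundedly almost everywhere, so it may be integrated term by term. The tangential component of $\mathbb E_R[R^\top V(Rx)]$ vanishes by symmetry. Therefore $\mathbb E_Rv_R(x)=\varphi(|x|)\,x_1/|x|$, where

$$
\varphi(\rho)=\sum_{i=1}^2h_i\sum_{m\ge1}\frac{J_1(2\pi m\rho/h_i)}{\pi m}.
$$

Insert $J_1(z)=\sqrt{2/(\pi z)}\cos(z-3\pi/4)+O(z^{-3/2})$. Uniformly for $\rho\in[r_0/2,r_0]$, we obtain

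$$
\sqrt\rho\,\varphi(\rho)=h^{3/2}A(\rho/h)+O(h^{5/2}),
\qquad
A(z):=\frac1{\pi^2}\sum_{i=1}^2\sum_{m\ge1}\Bigl(\frac{c_i}m\Bigr)^{3/2}\cos\Bigl(\frac{2\pi mz}{c_i}-\frac{3\pi}4\Bigr).
$$

Here $c_i=h_i/h$ does not depend on $h$. The series for $A$ converges absolutely. Its coefficients are positive and its phases are equal, so terms of the same frequency cannot cancel. Thus $A$ is almost periodic with positive mean square, and $\int_{r_0/2}^{r_0}A(\rho/h)^2d\rho$ has a positive limit as $h\to0$.

The integral of $|\mathbb E_Rv_R|^2$ over the annulus is therefore $\gtrsim h^3$. By (18), for $L\ge L_0$ and $n\ge n_0$,

$$
\|\mathbb E_Rb_R\|_K^2\gtrsim h^3\ge n^{-3/5}. \qquad\blacksquare
$$

## 6 Conclusion

Random cut positions are not needed for an ensemble to beat its members. For partitions built from empirical medians, rotation alone cancels the leading bias. In sufficiently high dimension it gives the minimax rate on $C^{k,\alpha}$ with members of degree $k-1$, and the required number of members has order $n^{2\alpha/(2(k+\alpha)+d)}$. This accounts for the benefit of ensembles at every order $k$, for the adaptive partition of Hang et al. with a modified stopping rule.

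Our results concern polynomial leaves and an interior loss, and we have not tracked how the constants depend on $d$. Two questions remain open. First, the condition on $d$ may not be sharp for non-uniform densities, since the proof ignores how the cuts move with the rotation. Second, we do not know whether the limit of $L$ cuts per coordinate can be dropped. Without it, a near tie between two variances can change the shape of a leaf by a constant factor, which our comparison of grids does not cover.

## References

- S. Arlot and R. Genuer (2014). Analysis of purely random forests bias. arXiv:1407.3939.
- J. Bettinger, F. Portier and A. Saumard (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.
- R. Blaser and P. Fryzlewicz (2016). Random rotation ensembles. *J. Mach. Learn. Res.* 17.
- S. Boucheron, O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
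- L. Brandolini, L. Colzani and G. Travaglini (1997). Average decay of Fourier transforms and integer points in polyhedra. *Ark. Mat.* 35.
- M. D. Cattaneo, J. M. Klusowski and W. G. Underwood (2023). Inference with Mondrian random forests. arXiv:2310.09702.
- L. Devroye, L. Györfi and G. Lugosi (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.
- R. Duroux and E. Scornet (2018). Impact of subsampling and tree depth on random forests. *ESAIM Probab. Stat.* 22.
- S. W. Graham and G. Kolesnik (1991). *Van der Corput's Method of Exponential Sums*. Cambridge University Press.
- H. Hang, Z. Lin, X. Liu and H. Wen (2019). Histogram transform ensembles for large-scale regression. arXiv:1912.04738.
- G. H. Hardy (1915). On the expression of a number as the sum of two squares. *Quart. J. Math.* 46.
- J. Heo and S. Jeong (2026). RoBART: Bayesian additive regression trees with tree-specific rotations. arXiv:2610.10214.
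- J. M. Klusowski (2021). Sharp analysis of a simple model for random forests. *AISTATS*.
- J. Mourtada, S. Gaïffas and E. Scornet (2020). Minimax optimal rates for Mondrian trees and forests. *Ann. Statist.* 48.
- F. Natterer (1986). *The Mathematics of Computerized Tomography*. Teubner and Wiley.
- E. O'Reilly and N. M. Tran (2024). Minimax rates for high-dimensional random tessellation forests. *SIAM J. Math. Data Sci.* 6.
- J. J. Rodríguez, L. I. Kuncheva and C. J. Alonso (2006). Rotation forest: a new classifier ensemble method. *IEEE Trans. Pattern Anal. Mach. Intell.* 28.
- D. W. Scott (1985). Averaged shifted histograms: effective nonparametric density estimators in several dimensions. *Ann. Statist.* 13.
- C. J. Stone (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- S. Vempala (2012). Randomly-oriented k-d trees adapt to intrinsic dimension. *FSTTCS*.
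- Y. Zhang, W. Ji and J. Bradic (2024). Adaptive split balancing for optimal random forest. arXiv:2402.11228.
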